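# Sampling Generalized Linear Posteriors on Tall Data Without a Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain Monte Carlo is expensive on tall data because each step reads all $n$ observations. Subsampling methods avoid this cost, but their speedups are established for posteriors that are already nearly Gaussian. Bardenet, Doucet and Holmes (2017) posed the challenge of removing this restriction.

We address it for all log-concave generalized linear models in dimension $d$. After a one-time pilot run, our algorithm produces each nearly independent, high-accuracy sample by touching $\tilde O(n+d^3)$ observations. It needs no assumption on the design, the responses, smoothness or conditioning. The best general bound we know of in the same setting is $\tilde O(nd^2)$. For logistic regression with fitted probabilities in $[p,1-p]$, the cost drops to $\tilde O(d^3/p)$ on every design. Some such condition is necessary: on worst-case logistic data, a sampler with $m$ bits of memory must read $\Omega(n/m)$ observations per sample.

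## 1 Introduction

Generalized linear models (GLMs) are the standard test case for scalable Bayesian inference. Given covariates $a_1,\dots,a_n\in\mathbb R^d$ and convex losses $\phi_i$, the task is to sample from

$$\pi(\theta)\propto\exp\Big(-\sum_{i=1}^n\phi_i(a_i^\top\theta)\Big).\tag{1}$$

This covers logistic, probit, Poisson and quantile regression. Gaussian priors, Laplace priors and linear constraints enter as additional rows. Polynomial-time samplers have long been known [LV07]. However, even after preconditioning and from a warm start, the general guarantee is $\tilde O(d^2)$ passes over the data per sample [KV25].

Much work has tried to lower this cost by reading a few rows per step [MA14, BFR19, CVB+19, PNS24]. The most successful methods use a Taylor expansion of the likelihood as a control variate. Their analyses need the posterior to concentrate where that expansion is accurate, as in the Bernstein–von Mises theorem. Bardenet, Doucet and Holmes [BDH17] left it as an open challenge to obtain efficient subsampling when the Gaussian approximation is poor. That case is common: it arises from rare categories, separation, imbalanced classes and active constraints.

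**First sample vs. later samples.** As is usual for subsampling methods, we separate a one-time setup from the cost per sample. Our setup uses a *pilot run* that supplies rough estimates of the posterior mean and covariance, and one warm starting point. These can be computed from $\tilde O(d)$ draws of any existing sampler. We do not speed up the pilot run.

### 1.1 Our Result

We call $\theta_1,\dots,\theta_k$ *$\epsilon$-accurate samples* if, for all measurable sets $E_1,\dots,E_k$,

$$\Big|\Pr[\theta_1\in E_1,\dots,\theta_k\in E_k]-\prod_{i}\pi(E_i)\Big|\le\epsilon.\tag{2}$$

Each sample is then within $\epsilon$ of $\pi$ in total variation, and bounded functions of different samples have covariance $O(\epsilon)$. This suffices for Monte Carlo estimation, although it is weaker than total variation closeness of the joint law.

To *touch* a row is to perform $O(1)$ vector operations with it and $\tilde O(1)$ scalar operations, such as evaluating $\phi_i$. Throughout, $\tilde O$ hides powers of $\log(ndk/\epsilon)$. Our upper bounds on cost hold in expectation, outside a failure event of probability $\epsilon$.

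**Theorem 1.1.** *For every posterior of the form (1), given a pilot run and $\tilde O(nd^2)$ preprocessing time, our algorithm outputs $k$ $\epsilon$-accurate samples. Per sample, it makes $\tilde O(n+d^3)$ touches and takes $\tilde O(nd+d^4)$ time.*

The same algorithm is sublinear when the data allow it. The *fitted probability* of a logistic row is its success probability at the posterior mean.

**Theorem 1.2.** *Let $p\in(0,1/2]$. Suppose all but $n_p$ rows are logistic with fitted probability in $[p,1-p]$. Then the algorithm makes $\tilde O(n_p+d^3/p)$ touches per sample. It does not need to know $p$.*

This hypothesis does not imply a Gaussian limit. Under a flat prior, take a category that is observed twice, with opposite labels and no other covariates. Its fitted probability is $1/2$, and its coefficient has the logistic distribution for every $n$.

**Theorem 1.3.** *Let $n$ be large, $d=\lceil\log^4n\rceil$ and $k=100(m+1)\le n$. Consider logistic regression with $n$ observations, an offset and a standard Gaussian prior. Suppose an algorithm receives an arbitrary $m$-bit summary of the data and outputs $k$ $n^{-2}$-accurate samples. Then on some dataset it reads at least $n/12$ rows in expectation.*

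The theorem applies to every block of $k$ consecutive outputs. Hence a sampler whose state has $\mathrm{poly}(d,\log n)$ bits needs $\tilde\Omega(n)$ touches per sample in this regime, where Theorem 1.1 gives $\tilde O(n)$. The lower bound does not cover data structures of size comparable to $n$.

| Ref. | Method | Touches/sample | Restriction |
|---|---|---|---|
| [KV25] | Proximal sampler | $nd^2$ | None |
| [MV19, K23] | Lazy ball walk | $nd$ | Uniform law on a polytope |
| [AC24] | Adjusted Langevin | $n\kappa\sqrt d$ | Condition number $\kappa$ |
| [LSV18] | Hamiltonian | $n$ | Smooth, well conditioned, incoherent |
| [BFR19, CVB+19] | Control variates | $O(1)$ as $n\to\infty$ | Fixed $d$, Gaussian-scale concentration |
| **Theorem 1.1** | Sketched Hamiltonian | $n+d^3$ | None |
| **Theorem 1.2** | Same | $n_p+d^3/p$ | Logistic |

*Table 1: Cost per sample after setup, omitting logarithms. The results of [AC24, LSV18] need no pilot run, and [LSV18] measures error in Wasserstein distance.*

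**Remark 1.4.** If every $\phi_i$ is a hard constraint, the $d^3$ term disappears (Appendix B). A polytope with $n$ facets is then sampled in $\tilde O(nd)$ time per sample, a factor $d$ faster than [MV19, K23].

**Techniques.** We replace the potential by a random piecewise linear sketch with *constant* additive error. A rejection step removes that error, so the sketch size depends only polylogarithmically on the final precision. Hamiltonian dynamics on the sketch consist of parabolas and can be followed exactly. The main point is that this is possible while looking at an average row only $\tilde O(1)$ times.

### 1.2 Related Work

**Subsampling.** Exact subsampling chains were developed in [MA14, BFR19, CVB+19, ZD19, PNS24]. Johndrow, Pillai and Smith [JPS20] proved limitations for broad families of subsampling chains. Theorem 1.3 instead applies to arbitrary algorithms with bounded memory. Our rejection step uses the standard Poisson estimator [BPRF06, ZD19].

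**Sketching.** Coresets and sparsifiers [HCB16, MSSW18, JLLS24] approximate the loss to relative error $\epsilon$ with a number of rows polynomial in $1/\epsilon$. For general logistic data no small coreset exists [MSSW18]. Our sketch may keep every row, but it simplifies each of them. The use of a crude sketch whose error affects only the running time goes back to least squares solvers [RT08].

**Log-concave sampling.** The closest work is that of Mangoubi and Vishnoi [MV19]. They postpone checking distant facets during a ball walk and analyze this by anti-concentration. We use the same scheduling principle, which also underlies neighbor lists in molecular dynamics [V67]. Exact event-driven Hamiltonian samplers appear in [PP14], and random integration times in [BS17]. The convergence rate we need is known for smooth potentials [LW22, EL24]. We give a short proof with the test functions of [DMS15] and extend it to our nonsmooth sketch.

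## 2 Technical Overview

Change coordinates so that $\pi$ is nearly isotropic and the rows $b_i$ are unit vectors. First suppose that each loss has a single kink. A row matters only when $b_i^\top x$ crosses its kink, so it can be ignored while it is far away. One-dimensional marginals have bounded density, so the distance $r$ to the kink satisfies $\Pr[r\le t]=O(t)$.

For a diffusive walk, a row can be ignored for time about $r^2$. Its checking rate is $\mathbb E[1/r^2]$, which grows polynomially as the step size shrinks. Under Hamiltonian dynamics, $b_i^\top x$ has speed $\tilde O(1)$, and the row can be ignored for time about $r$. The rate becomes $\mathbb E[1/r]$, which diverges only logarithmically. These dynamics also decorrelate in time $\tilde O(1)$, so $\tilde O(1)$ checks per row yield a new sample.

General losses must first be made piecewise linear. After subtracting tangents they sum to $\tilde O(d)$, so constant total error calls for relative error $\eta\approx1/d$. A direct approximation has $\tilde O(d)$ kinks per row, which is too many. We therefore use two resolutions:

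- Where a loss is below $\eta$, we round its slope *randomly* on a dyadic scale. This creates $\tilde O(1)$ kinks, and the errors cancel across rows.
- Above $\eta$, we round finely. An integration by parts shows that the fine kinks of all rows together are crossed at rate $\tilde O(d^3)$, regardless of $n$.

Rows with tiny slope are usually rounded to zero. This gives Theorem 1.2.

## 3 Preliminaries

### 3.1 Model and Problem Setup

Each $\phi_i:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed and convex, and (1) is a probability density. In particular $n\ge d$. Derivatives are right derivatives, taken to be $\infty$ at and beyond the right end of the domain. We count real arithmetic operations, elementary functions, standard random variables, and evaluations of $\phi_i$ and its one-sided derivatives. We assume $\epsilon\le1/2$.

**Definition 3.1 (Pilot run).** A pilot run supplies $\mu$ and $S$ such that, under $\pi$, the vector $x=S^{-1}(\theta-\mu)$ satisfies

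$$\|\mathbb Ex\|\le1/20,\qquad I\preceq\mathrm{Cov}(x)\preceq2I.$$

It also supplies a starting point whose law has density $O(1)$ with respect to $\pi$.

Any total variation error in the starting point simply adds to $\epsilon$. From now on we work in the variable $x$. Dropping zero rows and rescaling, we write $\pi=e^{-F}/Z$, where $F(x)=\sum_if_i(b_i^\top x)$ and $\|b_i\|=1$. In the analysis we normalize $\min F=0$. The algorithm does not depend on this additive constant.

A *ramp* is a convex nondecreasing function that vanishes on $(-\infty,0]$. By Lemma A.1, $F$ is finite near $0$. Subtract from each $f_i$ its tangent at $0$, and split the remainder into two ramps with directions $\pm b_i$. After reindexing,

$$F(x)=F(0)+g^\top x+D(x),\qquad D(x)=\sum_{j=1}^{2n}D_j(b_j^\top x),$$

where $g$ is a subgradient of $F$ at $0$.

### 3.2 Log-concave distributions

Marginals of log-concave laws are log-concave.

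**Lemma 3.2 (see [LV07]).** *Let $X$ be a real log-concave variable with standard deviation $\sigma$. Its density is at most $1/\sigma$, and its distribution function is log-concave. Moreover, $\Pr[X\ge\mathbb EX]\ge1/e$ and $\Pr[|X-\mathbb EX|>t\sigma]\le e^{1-t}$.*

**Lemma 3.3 ([K23]).** *Every log-concave law on $\mathbb R^d$ satisfies $\mathrm{Var}(u)\le C_P\,\mathbb E\|\nabla u\|^2$ for smooth $u$, with $C_P=O(\|\mathrm{Cov}\|\log(d+1))$.*

**Lemma 3.4 ([CFM04, BK20]).** *Let $\nu\propto e^{-\Psi}$ with $\Psi$ smooth and convex, and let $Lu=\Delta u-\nabla\Psi^\top\nabla u$. Then $\{Lu:u\in C_c^\infty\}$ is dense among the mean-zero functions in $L^2(\nu)$. For such $u$, Bochner's formula gives $\mathbb E\|\nabla^2u\|_F^2\le\mathbb E(Lu)^2$.*

## 4 Our Algorithm

For sufficiently large absolute constants $C_0$ and $C_1$, set

$$\ell=\lceil C_0\log(ndk/\epsilon)\rceil,\quad\delta=e^{-\ell},\quad R=2\ell\sqrt d,\quad\Lambda=80d\ell,$$

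$$\eta=\frac1{12\ell\Lambda},\quad\eta_0=\frac\eta{16R},\quad V=C_1\sqrt\ell,\quad\rho=e^{-C_1\ell}.$$

Give ramp $j$ the weight $w_j=\min\{1,D_j'(R+1)/\eta_0\}$. It is *heavy* if $w_j=1$ and *light* otherwise. Let $n_{\rm eff}=\sum_jw_j\le2n$. Theorem 1.1 follows from the next statement.

**Theorem 4.1.** *After $\tilde O(nd^2)$ preprocessing, Algorithm 1 outputs $k$ $\epsilon$-accurate samples. Per sample, it makes $\tilde O(n_{\rm eff}+d^3)$ touches and takes $\tilde O(n_{\rm eff}\,d+d^4)$ time.*

> **Algorithm 1**
>
> 1. Build the sketch $\tilde F$ and the polytope $\Omega$ of Section 4.1. Let $x$ be the starting point.
> 2. For each of the $k$ outputs, repeat the following trial until it accepts. Declare failure after $J=\Theta(\ell)$ trials.
>    - Advance $x$ by $9\ell$ Hamiltonian steps for $\tilde F$ (Section 4.2).
>    - If $x\notin\Omega$, reject. Otherwise draw independent $N_j\sim\mathrm{Poisson}(w_j)$ for the light ramps with $w_j>0$, and compute
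>    $$\Xi=\exp\Big(\tilde F(x)-4-F(0)-g^\top x-\sum_{j\text{ heavy}}D_j(b_j^\top x)\Big)\prod_{j:\,N_j>0}\Big(1-\frac{D_j(b_j^\top x)}{w_j}\Big)^{N_j}.$$
>    - Accept with probability $\min\{1,\Xi\}$, and in that case output $\mu+Sx$.

The chain continues from $x$ whether or not a trial accepts. To generate the $N_j$, we draw their Poisson total and then sample that many indices from a precomputed table.

### 4.1 The sketch

**Walls.** A wall is a constraint $u^\top x\le\beta$ with $\|u\|=1$. We place walls with $\beta=2\ell$ in the directions $\pm e_1,\dots,\pm e_d$ and, if $g\ne0$, in the directions $\pm g/\|g\|$.

For each ramp, let $\beta_j^*=\sup\{t\le R+1:D_j(t)\le\Lambda\}$. By bisection, find a point of $[\beta_j^*-2\delta,\beta_j^*-\delta]$, and let $\beta_j$ be the smaller of this point and $R$. If $\beta_j<R$, add the wall $b_j^\top x\le\beta_j$. Only heavy ramps receive walls. Let $\Omega$ be the polytope defined by all walls.

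**Rounding slopes.** If $D_j(\beta_j)\le\eta$, put $q_j=\beta_j$. Otherwise find $q_j<\beta_j$ with $D_j(q_j)\in[\eta/2,\eta]$. Let $s_j=\max\{D_j'(q_j),\eta_0\}$, and draw an independent uniform $U_j\in(0,1)$. Define a nondecreasing map $Q_j$ as follows.

- The *coarse levels* are $s_j,s_j/2,s_j/4,\dots$, down to the one in $[\eta_0,2\eta_0)$, and then $0$. If $z$ lies between adjacent levels $z_-<z_+$, set $Q_j(z)=z_+$ when $z>z_-+U_j(z_+-z_-)$, and $Q_j(z)=z_-$ otherwise.
- If $z>s_j$, round $z$ up to the next *fine level* $s_j(1+\eta)^i$.

Let $D_j^\circ$ be the ramp whose derivative at $t>0$ is $Q_j(D_j'(\min\{t,\beta_j\}))$. Define

$$F^\circ(x)=F(0)+g^\top x+\sum_jD_j^\circ(b_j^\top x)+24\Lambda\sum_{\text{walls }(u,\beta)}(u^\top x-\beta)_+ .$$

We discard ramps that vanish identically and regard each wall term as a further ramp.

**Hinges.** Each step from one level to the next contributes one hinge, so

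$$F^\circ(x)=F(0)+g^\top x+\sum_e\kappa_e(b_e^\top x-\tau_e^\circ)_+ .$$

A hinge is *fine* if it steps up to a fine level. All other hinges, including walls, are *coarse*. Put $\Gamma=1+\|g\|+\sum_e\kappa_e$ and $h=\eta/(32\Gamma)$.

For each hinge, find a point of $[\tau_e^\circ,\tau_e^\circ+h]$ by bisection. Add an independent uniform *shift* in $[0,h]$, and call the result $\tau_e$. The sketch $\tilde F$ is $F^\circ$ with $\tau_e$ in place of $\tau_e^\circ$. Thus

$$|\tilde F-F^\circ|\le\eta/16\quad\text{everywhere}.\tag{3}$$

Write $\tilde\pi=e^{-\tilde F}/\tilde Z$, and let $p_e$ be the density of $b_e^\top x$ under $\tilde\pi$. Let $r_j(x)$ be the distance from $b_j^\top x$ to the nearest kink $\tau_e$ of ramp $j$, capped at $1$.

**Lemma 4.2.** *With probability $1-O(n\sqrt\delta)$ over the $U_j$, there is a set $G\subseteq\Omega\cap\{D\le\Lambda\}$ such that the following hold for all values of the shifts.*

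*(a) $\pi(G)\ge1-\sqrt\delta$, $|\tilde F-F|\le3$ on $G$, and $\tilde Z\le2e^2Z$.*

*(b) For every unit vector $u$, under $\tilde\pi$ the variable $u^\top x$ has mean $O(1)$ and variance $\Theta(1)$. It exceeds $1/10$ with probability at least an absolute constant.*

*(c) The sketch has $O(n_{\rm eff}+d+\ell)$ ramps, and*

$$\sum_ep_e(\tau_e)+\sum_j\mathbb E_{\tilde\pi}\frac1{\max\{r_j,\rho\}}=\tilde O(n_{\rm eff}+d^3).$$

### 4.2 Fast Hamiltonian steps

A Hamiltonian step draws $v\sim\mathcal N(0,I)$ and follows $\dot x=v$, $\dot v=-\nabla\tilde F(x)$ for an exponential time with mean $T=C_1\sqrt{\log(d+1)}$. Let $P$ be the resulting Markov operator on positions, and let $\Pi$ denote expectation under $\tilde\pi$. In the next two lemmas we fix $U_j$ for which Lemma 4.2 holds.

**Lemma 4.3.** *The flow is defined almost everywhere and preserves $\tilde\pi\otimes\mathcal N(0,I)$. In stationarity, it crosses at most $\sum_ep_e(\tau_e)$ hinges per unit time in expectation. Moreover, $\|P-\Pi\|_{L^2(\tilde\pi)}\le8/9$.*

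> **Algorithm 2 (Lazy simulation)**
>
> Store the current parabola $x(t)$, the gradient of $\tilde F$, and a priority queue holding one check time per ramp. Check every ramp at time $0$. Then process the following events in time order.
>
> - **Check of ramp $j$.** Compute $r_j$, and schedule the next check after time $\max\{r_j,\rho\}/(2V)$. If $r_j<\rho$, *watch* the nearest hinge of this ramp until that check.
> - **Crossing of a watched hinge $e$.** Add $\pm\kappa_eb_e$ to the gradient and start a new parabola.
> - **End of a step.** Redraw $v$ and start a new parabola.
>
> The next crossing time of a watched hinge solves a quadratic equation. Compute it when the watch begins and whenever the parabola changes.

**Lemma 4.4.** *Start from $\tilde\pi$ and run until time $H$, where $1\le H\le e^{2\ell}$. Outside an event of probability $O(\delta)$ over the shifts and the dynamics, Algorithm 2 follows the exact trajectory. It processes $H\cdot\tilde O(n_{\rm eff}+d^3)$ events in expectation, each with $O(1)$ touches and $\tilde O(d)$ time.*

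## 5 Conclusion and Open Problems

After a pilot run, every tall log-concave GLM can be sampled at the cost of $\tilde O(1)$ passes per sample. Logistic regression needs far less when few fitted probabilities are extreme. Neither result requires a Gaussian approximation, and samplers with small memory cannot be substantially sublinear on all data.

We leave open whether the pilot run itself can be done in $\tilde O(nd)+\mathrm{poly}(d)$ time. It would also be interesting to reduce the additive $d^3$ term, and to extend Theorem 1.3 to data structures of linear size.

## A Appendix

**Organization.** This section records basic facts. Appendix B analyzes the sketch, and Appendix C the dynamics. Appendix D proves Theorem 4.1. Appendix E proves Theorems 1.2 and 1.3.

**Notation.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Lemma A.1.** *Let $\mathcal B$ be the ball of radius $1/5$ about $0$.*

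1. *$\mathbb E_\pi e^{sF}\le(1-s)^{-d}$ for $0\le s<1$, and $\mathbb E_\pi F\le d$.*
2. *Every closed halfspace that meets $\mathcal B$ has $\pi$-mass above $1/10$.*
3. *$F\le7d$ on $\mathcal B$, and $\|g\|\le35d$.*
4. *$\pi(u^\top x>2\ell)\le\delta$ for every unit vector $u$.*

*Proof.* (1) If $x^*$ minimizes $F$, then $(1-s)F(x)\ge F((1-s)x+sx^*)$. A change of variables gives the first bound. Differentiating at $s=0$ gives the second.

(2) The halfspace contains $\{u^\top x\ge u^\top\mathbb Ex+1/4\}$ for some unit $u$. By Lemma 3.2, its mass is at least $1/e-1/4$.

(3) By (1) with $s=1/2$, the closed convex set $\{F\le2d+5\}$ has mass above $9/10$. If it missed a point of $\mathcal B$, a separating halfspace would contradict (2). The subgradient inequality then gives $\|g\|/5\le7d$.

(4) This follows from the tail bound in Lemma 3.2. ∎

## B The Sketch

We prove Lemma 4.2.

**The polytope.** If $x$ satisfies the walls at distance $2\ell$, then

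$$\|x\|\le R,\qquad|g^\top x|\le70d\ell,\qquad D(x)\le F(x)+70d\ell.\tag{4}$$

Lemma A.1 gives $\pi(F>2d+2\ell)\le\delta$. So these walls and the bound $D\le\Lambda$ all hold outside a set of mass $(2d+3)\delta$. In that case, the wall of ramp $j$ can fail only if $b_j^\top x\in(\beta_j,\beta_j^*]$, which has mass at most $2\delta$. Therefore

$$\pi(\Omega\cap\{D\le\Lambda\})\ge1-9n\delta.\tag{5}$$

On $\Omega$ we have $b_j^\top x\le\beta_j$ for all $j$. Since $D\le14d$ on $\mathcal B$, every $\beta_j$ is at least $1/6$. Convexity gives $D_j'(\beta_j)\le\Lambda/\delta$.

It follows that $\Gamma=e^{O(\ell)}$ and that every bisection takes $O(\ell)$ steps. Each ramp has $O(\ell)$ coarse hinges and $O(\ell/\eta)$ fine hinges. The fine hinges of ramp $j$ lie in $[q_j,\infty)$, and they exist only if $D_j(q_j)\ge\eta/2$.

**Pointwise error.** Fix $x\in\Omega$, and let $t_j=b_j^\top x$ and $Y_j=D_j^\circ(\min\{t_j,q_j\})$. For $0\le z\le s_j$,

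$$\mathbb EQ_j(z)=z,\qquad z/2-\eta_0\le Q_j(z)\le2z+2\eta_0.\tag{6}$$

Thus the $Y_j$ are independent, lie in $[0,3\eta]$, and have means $D_j(\min\{t_j,q_j\})$.

If $q_j<\beta_j$, then $D_j'(q_j)\ge\eta/(2R)>\eta_0$, so $s_j=D_j'(q_j)$. Slopes beyond $q_j$ are therefore rounded up deterministically, by a factor of at most $1+\eta$. With $Y=\sum_jY_j$, we obtain

$$F^\circ(x)-F(x)=Y-\mathbb EY+\Delta,\qquad0\le\Delta\le\eta D(x).$$

Moreover,

$$\log\mathbb Ee^{\pm2\ell(Y-\mathbb EY)}\le4\ell^2\sum_j\mathbb EY_j^2\le12\ell^2\eta D(x)=\frac{\ell D(x)}\Lambda.\tag{7}$$

The first step uses $e^z\le1+z+z^2$ for $|z|\le1$. The second uses $Y_j\le3\eta$ and $\mathbb EY\le D(x)$.

If $D(x)\le\Lambda$, then (7) shows that $|F^\circ(x)-F(x)|\le2$ with probability at least $1-2\delta$. Let $G$ be the set of points of $\Omega\cap\{D\le\Lambda\}$ where this bound holds. By (5), Fubini's theorem and Markov's inequality, $\pi(G)\ge1-\sqrt\delta$ with probability at least $1-11n\sqrt\delta$.

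**The normalizing constant.** Let $Z_\Omega=\int_\Omega e^{-F^\circ}$. Then

$$\mathbb E(Z_\Omega/Z)^{2\ell}\le\mathbb E_\pi\big[\mathbf 1_\Omega\,\mathbb E_Ue^{2\ell(F-F^\circ)}\big]\le\mathbb E_\pi\big[\mathbf 1_\Omega e^{\ell D/\Lambda}\big]\le e^\ell\,\mathbb E_\pi e^{F/(80d)}\le2e^\ell.$$

The four steps use Jensen's inequality, (7), (4) and Lemma A.1(1), in that order. Hence $Z_\Omega\le eZ$ with probability at least $1-2\delta$.

To bound the mass outside $\Omega$, fix $y\in\partial\Omega$ and consider the ray $sy$. All ramps are nondecreasing in $s$, and $|g^\top y|\le\Lambda$. For $s>1$, some wall contributes at least $4\Lambda(s-1)$. Consequently,

$$\int_1^\infty s^{d-1}e^{-F^\circ(sy)}ds\le\frac{e^{-F^\circ(y)}}{3\Lambda-d}\le\frac{e^{-F^\circ(y)}}{\Lambda+d}\le\int_0^1s^{d-1}e^{-F^\circ(sy)}ds.$$

The first and last steps use $s\le e^{s-1}$. Integrating over rays gives $\int e^{-F^\circ}\le2Z_\Omega$. Together with (3), this proves (a).

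**Marginals.** Part (a) gives $\tilde\pi\ge c\,\pi$ on $G$. So every set of $\pi$-mass at least $1/10$ has $\tilde\pi$-mass at least $c$. We apply this to three kinds of sets.

- The set $\{|u^\top x|\le3\}$ bounds the variance from above, by the density bound of Lemma 3.2. Chebyshev's inequality then bounds the mean.
- The sets $\{|u^\top x-a|\ge1/4\}$, for $a\in\mathbb R$, bound the variance from below.
- The set $\{u^\top x\ge1/10\}$ gives the last claim.

This proves (b). In particular, all unit marginals of $\tilde\pi$ have density $O(1)$.

**Counting hinges.** A light ramp survives with probability at most $w_j$. By a Chernoff bound, with probability at least $1-\delta$ the sketch has $O(n_{\rm eff}+d+\ell)$ ramps, including walls.

Let $\tilde D_j$ be ramp $j$ of $\tilde F$, let $p_j$ be the density of $t_j$ under $\tilde\pi$, and put $I_j=\mathbb E_{\tilde\pi}[t_j\tilde D_j'(t_j)]\ge0$. Integration by parts gives $\mathbb E_{\tilde\pi}[x^\top\nabla\tilde F]=d$. Hence

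$$\sum_jI_j=d-g^\top\mathbb E_{\tilde\pi}x=O(d).\tag{8}$$

Suppose ramp $j$ has fine hinges, and let $M_j=\sup_{t\ge q_j}p_j(t)$. We claim that

$$M_j\le CI_j/\eta.\tag{9}$$

By (6) and the choice of $h$, we have $\tilde D_j(q_j)\ge\eta/4-\eta_0R-\eta/16=\eta/8$. There are two cases.

If $q_j\le1/10$, then $I_j\ge\mathbb E\tilde D_j(t_j)\ge c\eta$, by convexity and (b). Since $M_j=O(1)$, the claim holds.

If $q_j>1/10$, let $\Phi_j$ be the distribution function of $t_j$. It is log-concave, so $p_j/\Phi_j$ is nonincreasing. Also $\Phi_j(0)\ge c$ by (b). Therefore $p_j\ge cM_j$ on $[0,q_j]$, and

$$I_j\ge cM_j\int_{q_j/2}^{q_j}t\tilde D_j'(t)\,dt\ge cM_j\frac{q_j\tilde D_j(q_j)}4\ge c'\eta M_j.$$

The second step uses $\tilde D_j(q_j/2)\le\tilde D_j(q_j)/2$. This proves (9).

By (8) and (9), $\sum_jM_j=O(d/\eta)$. Summing over coarse and fine hinges separately,

$$\sum_ep_e(\tau_e)\le C\ell(n_{\rm eff}+d+\ell)+\frac{C\ell}\eta\sum_jM_j=\tilde O(n_{\rm eff}+d^3).$$

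For the second sum in (c), define $\psi_\tau(t)=\mathbf 1_{|t-\tau|\le1}/\max\{|t-\tau|,\rho\}$. Its integral over $\mathbb R$ is $O(\ell)$. When $t_j<q_j$, no fine hinge is closer to $t_j$ than $q_j$ is. Thus

$$\frac1{\max\{r_j,\rho\}}\le1+\sum_{e\text{ coarse}}\psi_{\tau_e}(t_j)+\psi_{q_j}(t_j)+\mathbf 1_{t_j\ge q_j}\sum_{e\text{ fine}}\psi_{\tau_e}(t_j).$$

The sums range over the hinges of ramp $j$, and the last two terms are omitted if it has no fine hinges. The expectation is $O(\ell^2+\ell^2M_j/\eta)$. Summing over $j$ proves (c). ∎

If all $\phi_i$ are hard constraints, then $D_j'(\beta_j)=0$ and there are no fine hinges. This justifies Remark 1.4.

## C Fast Hamiltonian Steps

### C.1 Proof of Lemma 4.3

**Smooth potentials.** Let $\Psi$ be smooth and convex with bounded Hessian. Suppose $\nu\propto e^{-\Psi}$ has Poincaré constant $C_P\le T^2$. Its Hamiltonian flow acts as a unitary group on $L^2(\nu\otimes\mathcal N(0,I))$, with skew-adjoint generator

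$$A=v^\top\nabla_x-\nabla\Psi^\top\nabla_v.$$

The corresponding operator $P$ is self-adjoint, because negating the velocity reverses the flow.

Let $f(x)$ have mean zero, and put $z=(I-TA)^{-1}f$. Then $Pf=\mathbb E_vz$. Since $\langle z,Az\rangle=0$,

$$\langle f,Pf\rangle=\|z\|^2,\qquad\|f\|^2=\|z\|^2+T^2\|Az\|^2.\tag{10}$$

For $u\in C_c^\infty(\mathbb R^d)$ we have $Au=v^\top\nabla u$ and $A^2u=v^\top\nabla^2u\,v-\nabla\Psi^\top\nabla u$. Hence $\mathbb E_vA^2u=Lu$, and Lemma 3.4 gives

$$\|A^2u\|^2=\|Lu\|^2+2\,\mathbb E\|\nabla^2u\|_F^2\le3\|Lu\|^2.$$

Also $\|Au\|^2=\mathbb E\|\nabla u\|^2=-\langle u-\mathbb Eu,Lu\rangle$, so the Poincaré inequality gives $\|Au\|\le T\|Lu\|$. It follows that

$$|\langle f,Lu\rangle|=|\langle z-TAz,A^2u\rangle|\le\|Az\|\big(\|Au\|+T\|A^2u\|\big)\le3T\|Az\|\,\|Lu\|.$$

The functions $Lu$ are dense, so $\|f\|\le3T\|Az\|$. By (10),

$$0\le\langle f,Pf\rangle\le\tfrac89\|f\|^2.\tag{11}$$

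**The flow of the sketch.** The hinge hyperplanes are almost surely distinct. Between them the trajectory is a parabola, and at a transversal crossing it continues with the same position and velocity. Energy is conserved.

Call a state singular if it lies on two hyperplanes, or on one hyperplane with $b_e^\top v=0$. Singular states have codimension two. For a fixed finite sequence of crossings, the initial states that then reach a singular state are obtained by flowing this set backward in time. They form a null set, and there are countably many sequences.

The flow preserves volume inside each cell, and the flux measure $|b_e^\top v|\,dS\,dv$ agrees on the two sides of a hyperplane. Parametrize an initial state by the state and time at which it crosses hinge $e$. Under $\tilde\pi\otimes\mathcal N(0,I)$, the expected number of crossings of $e$ by time $t$ is then at most

$$t\,p_e(\tau_e)\,\mathbb E|b_e^\top v|\le t\,p_e(\tau_e).$$

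This is the claimed rate. It is finite, so almost every trajectory exists for all time and has finitely many crossings in each bounded interval.

**Passing to the limit.** Convolve $\tilde F$ with a smooth probability kernel of radius $s$. The resulting potentials are convex and converge uniformly to $\tilde F$ as $s\to0$. By Lemmas 3.3 and 4.2(b), their Poincaré constants are at most $T^2$ for small $s$.

Their gradients are bounded by $\Gamma$ and equal $\nabla\tilde F$ outside the $s$-neighborhoods of the hyperplanes. A transversal trajectory passes through each neighborhood in time $O(s)$, with a constant depending on the trajectory. So the smooth flows converge almost everywhere to the flow of $\tilde F$.

By dominated convergence, invariance, self-adjointness and (11) pass to the limit for bounded continuous functions. They extend to $L^2$ by density. ∎

### C.2 Proof of Lemma 4.4

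The velocity is redrawn at the times of a Poisson process, so $(x(t),v(t))$ is stationary. We exclude two bad events.

**Some speed $|b_j^\top v(t)|$ exceeds $V$.** Between redraws, $v$ is $\Gamma$-Lipschitz in time. It therefore suffices to bound all speeds by $V-1$ on a time grid of spacing $1/\Gamma$ and just after each redraw. In expectation there are $e^{O(\ell)}$ such pairs of a time and a ramp. At each of them, $b_j^\top v$ is standard Gaussian. For large $C_1$, a union bound gives failure probability at most $\delta$.

**Two hyperplanes are within $2\rho$ of $x(t)$ at once.** If speeds are bounded, both are within $3\rho$ at some point of a time grid of spacing $\rho/V$. By (3), $\tilde\pi$ is at most twice the density proportional to $e^{-F^\circ}$, which does not depend on the shifts. For a fixed $x$ and a fixed pair of hinges, the probability over the shifts is at most $(6\rho/h)^2$. With $N=e^{O(\ell)}$ hinges, the total probability is at most

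$$2N^2(HV/\rho+1)(6\rho/h)^2\le\delta,$$

again for large $C_1$.

**Correctness.** Suppose neither event occurs. A watched hinge stays within $3\rho/2$ of the trajectory, so at most one hinge is watched at any time. If a check finds $r_j\ge\rho$, no hinge of ramp $j$ can be reached before its next check. If it finds $r_j<\rho$, all other hinges are farther than $2\rho$, so only the watched hinge of that ramp can be reached. Every crossing is therefore detected.

**Cost.** Between consecutive checks of ramp $j$, the quantity $\max\{r_j,\rho\}$ grows by a factor of at most $3/2$. The number of its checks is thus at most

$$1+\int_0^H\frac{3V}{\max\{r_j(x(t)),\rho\}}\,dt.$$

Take expectations, sum over $j$, and apply Lemma 4.2(c). Crossings are bounded by Lemmas 4.3 and 4.2(c), and there are $H/T$ redraws in expectation. ∎

## D Our Algorithm

We prove Theorem 4.1. Condition on the event of Lemma 4.2, and first assume that the dynamics are exact.

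**One trial.** Let $\alpha(x)$ be the acceptance probability at $x$, and let $\xi(x)=e^{\tilde F(x)-F(x)-4}$. Fix $x\in\Omega$. A ramp with $w_j=0$ vanishes at $x$. For every other light ramp,

$$z_j:=D_j(b_j^\top x)/w_j\le\eta_0R=\eta/16.$$

The Poisson generating function gives $\mathbb E\Xi=\xi(x)$. Hence $\alpha\le\xi$ everywhere.

If $x\in G$, then $\xi(x)\in[e^{-7},e^{-1}]$, and

$$\log\mathbb E(\Xi/\xi)^{2\ell}=\sum_jw_j\big((1-z_j)^{2\ell}-1+2\ell z_j\big)\le2\ell^2\sum_jw_jz_j^2\le\ell^2\eta\Lambda\le\ell.$$

It follows that $\mathbb E(\Xi-1)_+\le\mathbb E\Xi^{2\ell}\le\delta$, so $\alpha\ge(1-e^7\delta)\xi$ on $G$.

Now $\xi\tilde\pi=e^{-4}(Z/\tilde Z)\pi$. By Lemma 4.2(a), a draw from $\tilde\pi$ is accepted with probability at least $c$. Conditioned on acceptance, its law is within $O(\sqrt\delta)$ of $\pi$. If the trials used independent draws from $\tilde\pi$, then (2) would hold with error $O(k\sqrt\delta)$ for a suitable $J=\Theta(\ell)$.

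**Dependence between trials.** The starting point lies in $G$ with probability $1-O(\sqrt\delta)$. Restricted to $G$, its law has a density $\nu_0\le C$ with respect to $\tilde\pi$. Let $P_*=P^{9\ell}$, so that $\|P_*-\Pi\|\le\delta$ by Lemma 4.3. Treating functions as multiplication operators, define

$$K_E=\sum_{i=0}^{J-1}\big(P_*(1-\alpha)\big)^iP_*\,\alpha\mathbf 1_E.$$

The probability of starting in $G$ and producing outputs in $E_1,\dots,E_k$ is $\langle\nu_0,K_{E_1}\cdots K_{E_k}1\rangle$.

Let $K_E'$ be the same operator with $\Pi$ in place of $P_*$. It describes independent trials, and $\|K_E-K_E'\|\le J^2\delta$. Replace the operators one at a time, from left to right. In each difference, the function on the right takes values in $[0,1]$. The density on the left is at most $C$ for the first replacement and at most $J$ afterward. The total change is $O(kJ^3\delta)$.

**Implementation and cost.** The algorithm takes at most $9\ell Jk$ Hamiltonian steps. Each lasts at most $\ell T$, except with probability $\delta$. So it suffices to simulate until time $H=9\ell^2JkT=\tilde O(k)$.

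Since $\nu_0\le C$, the failure probability and expected cost in Lemma 4.4 grow by at most a factor $C$ for our starting point. Each acceptance test makes $\tilde O(n_{\rm eff}+d)$ touches in expectation, and mapping an output back to $\theta$ takes $O(d^2)$ time. This gives the stated cost per sample.

Preprocessing takes $O(nd^2)$ time to change coordinates and $O(n\ell^2/\eta)=\tilde O(nd)$ time to locate the hinges. All errors sum to $(n+k)\,\mathrm{poly}(\ell)\sqrt\delta$, which is at most $\epsilon$ for large $C_0$. ∎

## E Application: Logistic Regression

### E.1 Proof of Theorem 1.2

We bound $n_{\rm eff}$. Let $\bar\theta$ be the posterior mean, and define

$$\Delta_i=\mathbb E\phi_i(a_i^\top\theta)-\phi_i(a_i^\top\bar\theta)\ge0.$$

Lemma A.1 gives $\sum_i\Delta_i\le\mathbb EF\le d$.

Consider a logistic row with fitted probability in $[p,1-p]$, and let $\sigma_i=\|S^\top a_i\|$. We have $\phi_i''\ge p/(2e)$ within distance $1$ of $a_i^\top\bar\theta$. At distance $z$ from that point, $\phi_i$ therefore exceeds its tangent by at least $cp\min\{z,z^2\}$. By Lemma 3.2, $|a_i^\top(\theta-\bar\theta)|\ge\sigma_i/4$ with probability at least $1/2$. Hence

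$$\Delta_i\ge cp\min\{\sigma_i,\sigma_i^2\}.$$

On the other hand, $\phi_i'$ is $1$-Lipschitz and its range has length $1$. Both ramps of the row thus satisfy

$$D_j'(R+1)\le2R\min\{\sigma_i,\sigma_i^2\}\le CR\Delta_i/p.$$

Summing over rows,

$$n_{\rm eff}\le2n_p+\frac{CRd}{p\,\eta_0}=\tilde O(n_p+d^3/p).$$

The claim follows from Theorem 4.1. ∎

### E.2 Proof of Theorem 1.3

**The instance.** Let $\gamma=\mathcal N(0,I_d)$ be the prior and $\bar\Phi$ the standard Gaussian tail. Choose $\tau$ with $\bar\Phi(\tau)=1/(10n)$. Draw the $a_i$ independently from $\mathcal N(0,I/d)$, and let

$$\phi_i(t)=\log\big(1+e^{n^5(t-\tau)}\big).$$

This is logistic regression with covariates $n^5a_i$, a common offset and all labels zero.

Call $a$ *typical* if $\|a\|$ is within $\log^{-5/4}n$ of $1$. Call $\theta$ typical if $\theta/\sqrt d$ is. By Gaussian concentration, each is typical with probability $1-n^{-\omega(1)}$. Since $\tau^2=O(\log n)$, typical vectors satisfy

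$$\Pr_{\theta\sim\gamma}[a^\top\theta>\tau]=\frac{1+o(1)}{10n},\qquad\Pr_{a\sim\mathcal N(0,I/d)}[a^\top\theta>\tau]=\frac{1+o(1)}{10n}.\tag{12}$$

Fix a dataset whose rows are all typical, and let $K=\{\theta:a_i^\top\theta\le\tau\text{ for all }i\}$. By (12), $\gamma(K)\ge0.89$. The likelihood is at most $1$ and is within $O(n^{-4})$ of $\mathbf 1_K$ in $L^1(\gamma)$. Therefore $\pi\le1.2\gamma$ and $\pi(K)\ge1-O(n^{-4})$.

**What correct outputs must satisfy.** Let $E_a$ be the set of typical $\theta$ with $a^\top\theta>\tau$. Given the outputs, define

$$W=\Pr_a[\text{some output lies in }E_a],$$

where $a\sim\mathcal N(0,I/d)$ is fresh. By (12), $W\le0.11k/n$ always.

For typical $a$ we have $k\,\pi(E_a)\le0.13$. Applying (2) to the complement of $E_a$ gives

$$\mathbb EW\ge\mathbb E_a\big[1-(1-\pi(E_a))^k\big]-n^{-2}\ge0.87k\cdot\frac{1-o(1)}{10n}-n^{-2}\ge\frac{0.08k}n.$$

The second step uses $1-(1-z)^k\ge kz(1-kz)$, Fubini's theorem and (12). It follows that $W\ge0.04k/n$ with probability at least $0.36$. By (2), all outputs lie in $K$ with probability $1-o(1)$.

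Call a run *successful* if both events occur. Over the random dataset, a run is successful with probability at least $1/3$.

**Unread rows.** Suppose the algorithm reads fewer than $n/12$ rows in expectation on every dataset. By Markov's inequality, with probability at least $1/6$ it succeeds while reading at most $n/2$ rows.

Now fix any one value of the summary, and run the algorithm with that value on the random dataset. Given its coins and the rows it has read, the outputs are fixed and the unread rows are still independent Gaussians. If $W\ge0.04k/n$, each unread row excludes some output from $K$ with at least that probability. The probability of succeeding with at most $n/2$ reads is therefore at most $e^{-0.02k}$.

A union bound over the $2^m$ summaries gives

$$\tfrac16\le2^me^{-0.02k}=2^me^{-2(m+1)}\le e^{-2},$$

which is a contradiction. ∎
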